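\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathscr F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\indi}[1]{\mathbf 1_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seeapp}{\noindent{\it Proof:} See appendix.\medskip}

\begin{document}
\title{\textbf{Preemption Equilibria in Stochastic Timing Games\\ with Observation Lags}}
\author{Claude}
\date{Autonomous unpublished manuscript}
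\maketitle

\noindent\textbf{Abstract.}
We study two-player stochastic timing games in which a move is noticed only after an exponential lag with mean $1/\kappa$. Suppose the game is symmetric, the follower's payoff is a martingale, joint moves are strictly costly and payoffs have no predictable jumps. Then there is exactly one symmetric Nash equilibrium in ordinary mixed strategies, for every $\kappa$ and every filtration. We construct it from a family of optimal stopping problems. As $\kappa\to\infty$, its outcome and its rescaled rates converge to those given by the extended mixed strategies of Fudenberg--Tirole and Riedel--Steg. If the preemption region is entered diffusively, the probability of a joint move vanishes only like $\kappa^{-1/3}$, with an explicit constant. Asymmetric games with continuous payoffs on a separable probability space have equilibria once a public signal is allowed. Under conditions that make preemption inevitable, which we verify in the standard Brownian entry model, all equilibria converge to the outcome used in the real option literature. Subgame perfection without a lag does not single out that outcome.

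\medskip
\noindent\emph{JEL subject classification:} C72, C73, D21, L13

\noindent\emph{MSC2010 subject classification:} 60G40, 91A15, 91A55

\noindent\emph{Keywords:} timing games, preemption, observation lags, extended mixed strategies, equilibrium selection, optimal stopping

\section{Introduction}

The theory of preemption in continuous time rests on a special device. Fudenberg and Tirole (1985) gave each player, besides a distribution over time, a function $\alpha$ that stands for infinitely many attempts to move within one instant. Riedel and Steg (2014) carried this over to general stochastic and asymmetric games, with stopping times as subgames, and used it to support the standard outcomes of strategic real option models. The rule that turns the functions $\alpha$ into outcomes is a definition, motivated by discrete time. One would like to know whether it describes equilibrium behaviour in a game that is played in continuous time with ordinary strategies. One would also like to know whether the standard outcomes are the only ones to expect.

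We answer both questions for a class of preemption games by dropping one idealization, that moves are observed at once. If news of a move takes an exponential time to arrive, a player may move without knowing that the rival has already done so. Such a \emph{collision} takes the place of a simultaneous move. Every planned move is carried out with positive probability, so no threat is free, and we can work with plain Nash equilibrium.

Our first results concern symmetric games in which the follower's payoff is a martingale, as it is when the follower holds an option to enter a new market. Collisions must be strictly worse than following, and payoffs may jump, but not at predictable times. For each mean lag $1/\kappa$ there is a unique symmetric equilibrium (Theorem \ref{thm:unique}). Its construction needs neither a Markov structure nor a public signal. As the lag vanishes, the belief that the rival has already moved converges to $\alpha/(2-\alpha)$, where $\alpha$ is the extension proposed by Riedel and Steg. This holds also at times that their equilibrium never reaches, and the outcome converges to theirs (Theorem \ref{thm:limit}).

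In Brownian models the limit has no collisions, but it is approached slowly. If the normalized first-mover advantage starts below zero and is a nondegenerate It\^o process with bounded coefficients, the collision probability is of exact order $\kappa^{-1/3}$ (Theorem \ref{thm:cube}).

For asymmetric games with continuous payoffs we prove existence only with a public signal, on a separable probability space (Proposition \ref{prop:exist}). We then show that \emph{all} equilibria have the same limit, provided chiefly that information arrives continuously, the weaker player's follower payoff is a submartingale and preemption is inevitable (Theorem \ref{thm:select}). In the limit the stronger player solves a stopping problem constrained by the rival's preemption point. Without the lag, such a game can have a continuum of subgame-perfect outcomes.

Other foundations for extended strategies have been proposed. Steg (2018b) analyses the discrete-time limit in the deterministic case, and Thijssen et al.\ (2012) and Rapsch (2025) enlarge the time axis. Within the framework of Riedel and Steg, Steg (2015) determines when preemption is inevitable in symmetric games, and Steg (2018a) reduces investment games to constrained stopping problems. Our unravelling argument is related to these two papers, and the outcome we select is the preemptive one of Pawlina and Kort (2006). Moves that are never observed are the subject of Reinganum (1981), and delayed private detection of a stop appears in Fudenberg and Koh (2026). That slightly imperfect observation can change the set of equilibria, and that mixing can restore the subgame-perfect outcome, is known for finite games from Bagwell (1995) and van Damme and Hurkens (1997).

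Our main technical observation is that the odds of an unnoticed move decay at the constant rate $\kappa$, like the level of satisfaction in Bank and Riedel (2001). The equilibrium condition then becomes a nonlinear version of the representation problem of Bank and El~Karoui (2004); see also Ma and Wang (2009). We adapt the level-set method of Bank and El~Karoui to solve it.

Section \ref{sec:game} defines the game. Sections \ref{sec:sym} and \ref{sec:asym} treat symmetric and asymmetric games, and Section \ref{sec:exm} gives examples. The proofs are in the appendix.

\section{The timing game with observation lags}\label{sec:game}

Let $(\Omega,\F,(\F_t)_{t\ge0},P)$ satisfy the usual conditions, and let the horizon $T$ be a stopping time, possibly infinite. The processes $L^i$, $F^i$ and $M^i$ give the payoff of player $i\in\{1,2\}$ from leading, following and moving jointly. We write $j$ for the rival of $i$. The following assumption is in force throughout.

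\begin{assumption}\label{asm:basic}
$L^i$, $F^i$ and $M^i$ are adapted, c\`adl\`ag, bounded by an integrable random variable and constant from $T$ on. They have limits at $\infty$, which are their values there. Moreover $M^i\le L^i\wedge F^i$ and $L^i_T=F^i_T=M^i_T$.
\end{assumption}

A \emph{mixed strategy} is an adapted, right-continuous, non-decreasing process $G_i$ with values in $[0,1]$, $G_i(0-)=0$ and $G_i(T)=1$. On $\{T=\infty\}$ any remaining mass sits at $\infty$. Given $\omega$, the players' \emph{plans} $\tau_1,\tau_2$ are drawn independently from $G_1,G_2$. The \emph{lags} $e_1,e_2$ are exponential with rate $\kappa>0$, independent of each other and of everything else. A move of $j$ would be noticed at $d_j:=\tau_j+e_j$.

\begin{definition}
In the game $\Gamma^\kappa$, player $i$ \emph{moves} if $\tau_i<d_j$. The payoff of $i$ is $L^i_{\tau_i}$ if only $i$ moves, $M^i_{\tau_i}$ if both move (a \emph{collision}), and $F^i_{d_j}$ if $i$ does not move. An \emph{equilibrium} is a Nash equilibrium in mixed strategies.
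\end{definition}

Define
\begin{align*}
u_j(t)&:=1-G_j(t)+\int_{[0,t]}e^{-\kappa(t-s)}\,dG_j(s),\\
w_j(t)&:=E\Bigl[\int_t^\infty\kappa e^{-\kappa(s-t)}\bigl(1-G_j(s)\bigr)\,ds\Bigm|\F_t\Bigr],
\end{align*}
with $w_j$ c\`adl\`ag. These are the conditional probabilities that $i$, planning for $t$, will move and will move alone. They satisfy $0\le w_j\le1-G_j\le u_j$ and $u_j(t)\ge e^{-\kappa t}$. The expected payoff of $i$ is $E\int_{[0,\infty]}(N^i+\phi^i)\,dG_i$, where
\begin{equation}\label{reward}
\begin{aligned}
N^i_t&:=\int_0^tF^i_s\,d\bigl(1-u_j(s)\bigr)+u_j(t)F^i_t,\\
\phi^i&:=w_j(L^i-F^i)-(u_j-w_j)(F^i-M^i),\qquad\phi^i_T=0.
\end{aligned}
\end{equation}
The process $N^i$ is the average over $y\in(0,1)$ of $F^i$ stopped at $\inf\{t:u_j(t)\le y\}$. So it is a (sub)martingale if $F^i$ is. Similarly $G_i$ is the uniform mixture of the stopping times $\theta_i(y):=\inf\{t:G_i(t)>y\}$. It is a best reply if and only if almost every $\theta_i(y)$ maximizes $E[N^i_\tau+\phi^i_\tau]$ over $\tau\le T$.

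The \emph{preemption region} is $\cP:=\{L^1>F^1,\ L^2>F^2\}$, and $\tau^\cP$ is its first hitting time.

\section{Symmetric preemption games}\label{sec:sym}

\begin{assumption}\label{asm:sym}
The payoff processes $L,F,M$ do not depend on the player and have no jumps at predictable times. $F$ is a martingale, and $F>M$ on $[0,T)$.
\end{assumption}

Put
\[
\alpha_t:=\frac{(L_t-F_t)^+}{(L_t-F_t)^++F_t-M_t}\ \ (t<T),\qquad\alpha_t:=1\ \ (t\ge T),\qquad\mu_t:=\frac{\alpha_t}{2-\alpha_t}.
\]
Before $T$, $\alpha$ is the extension used in Proposition 3.1 of Riedel and Steg (2014). On $\{\tau^\cP<T\}$ their outcome rule ends the game at $\tau^\cP$. Both players move with probability $\mu_{\tau^\cP}$, and each leads with probability $(1-\mu_{\tau^\cP})/2$.

\subsection{Beliefs and collision risk}

Fix a strategy $G$ of the rival and drop the indices. In the absence of news, the \emph{belief} that the rival has moved is
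\begin{equation}\label{belief}
\pi_t:=1-\frac{1-G(t)}{u(t)}=\frac{Y_t}{Y_t+e^{\kappa t}},\qquad Y_t:=\frac{\int_{[0,t]}e^{\kappa s}\,dG(s)}{1-G(t)}\in[0,\infty].
\end{equation}
Since $u'=\kappa(1-G-u)=-\kappa\pi u$, news arrives at the rate $\kappa\pi$, and
\begin{equation}\label{GfromY}
1-G(t)=(1-\pi_t)\exp\Bigl(-\kappa\int_0^t\pi_s\,ds\Bigr).
\end{equation}
The process $Y$ is adapted, right-continuous, non-decreasing and infinite from $T$ on. Conversely, every such $Y\ge0$ comes from the strategy defined by \eqref{GfromY}. Indeed, the right side of \eqref{GfromY} is constant after time $s$ if $Y$ is frozen at $Y_s$, and it decreases when $Y$ is raised.

Let $\sigma_k:=\inf\{t:Y_t>k\}$. The random set $I:=\{\sigma_k:k\ge0\}\setminus\{\infty\}$ consists of the times $t$ with $G(t+h)>G(t-)$ for all $h>0$. It carries $dG$ on $[0,\infty)$.

The \emph{collision risk} of a move at $t$ is $a_t:=1-w(t)/u(t)\ge\pi_t$. It is the conditional expectation of
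\[
\tilde a_t:=1-u(t)^{-1}\int_t^\infty\kappa e^{-\kappa(s-t)}(1-G(s))\,ds,
\]
which solves $-\tilde a'=\kappa(\pi(2-\tilde a)-\tilde a)$. For any measurable $[0,1]$-valued $\pi$, the solution of this equation with value $z\in[0,1]$ at time $t$ is, at $s\le t$,
\[
\Phi^\pi_{s,t}(z):=\int_s^t2\kappa\pi_vD^\pi_{s,v}\,dv+D^\pi_{s,t}\,z\in[0,1],\qquad D^\pi_{s,t}:=e^{-\kappa\int_s^t(1+\pi_v)dv}.
\]
For $t=\infty$ the argument $z$ is irrelevant. As $\Phi$ is affine in $z$, we have for stopping times $\sigma\le\tau$
\begin{equation}\label{recursion}
a_\sigma=E\bigl[\Phi^\pi_{\sigma,\tau}(a_\tau)\bigm|\F_\sigma\bigr]\quad\text{on }\{\sigma<\infty\}.
\end{equation}
Subtracting the equations for two paths $\pi$ and $\pi'$ gives
\begin{equation}\label{compare}
\Phi^\pi_{s,t}(z)-\Phi^{\pi'}_{s,t}(z)=\int_s^t\kappa D^\pi_{s,v}\,(\pi_v-\pi'_v)\bigl(2-\Phi^{\pi'}_{v,t}(z)\bigr)\,dv.
\end{equation}
Thus $\Phi^\pi$ is strictly increasing in $\pi$ and $2$-Lipschitz for the supremum norm. For a constant path $\pi\equiv q$,
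\begin{equation}\label{constant}
\Phi^q_{s,t}(z)=D^q_{s,t}\,z+(1-D^q_{s,t})f(q),\qquad f(q):=\frac{2q}{1+q}.
\end{equation}
Note that $f(\mu)=\alpha$.

\begin{lemma}\label{lem:cond}
Under Assumption \ref{asm:sym}, $(G,G)$ is an equilibrium if and only if, a.s.,
\begin{equation}\label{cond}
a\ge\alpha\text{ on }[0,\infty)\qquad\text{and}\qquad a=\alpha\text{ on }I.
\end{equation}
In that case $\phi=0$ $dG$-a.e., $G=0$ before $\tau^\cP\wedge T$, and each player's payoff is $E[F_0]$.
\end{lemma}
\seeapp

\subsection{The symmetric equilibrium and its limit}

\begin{theorem}\label{thm:unique}
Under Assumption \ref{asm:sym}, $\Gamma^\kappa$ has exactly one symmetric equilibrium, for every $\kappa>0$. For rational $k>0$ let $\vartheta_k$ be the smallest stopping time that maximizes
\begin{equation}\label{aux}
E\bigl[e^{-\kappa\tau}\alpha_\tau-k\,e^{-2\kappa\tau}(1-\alpha_\tau)\bigr]\quad\text{over }\tau\le T.
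\end{equation}
The equilibrium is given by \eqref{GfromY} with $\pi_t=Y_t/(Y_t+e^{\kappa t})$ and $Y_t=\sup\{k:\vartheta_k\le t\}$, where $\sup\emptyset=0$.
\end{theorem}
\seeapp

Rents are thus fully dissipated for every lag. The next result recovers the whole process $\alpha$ and the outcome rule attached to it.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{asm:sym}, the symmetric equilibria satisfy the following as $\kappa\to\infty$.
\begin{enumerate}
\item $E\int_0^n|\pi_t-\mu_t|\,dt\to0$ for every $n$.
\item Both plans converge to $\tau^\cP\wedge T$ in probability.
\item On $\{\tau^\cP<T\}$, the probability of a collision given $\F_{\tau^\cP}$ converges in probability to $\mu_{\tau^\cP}$, and that of a given player moving alone to $(1-\mu_{\tau^\cP})/2$.
\end{enumerate}
\end{theorem}
\seeapp

Assumption \ref{asm:sym} is preserved if the game is started at a finite stopping time $\vartheta\le T$. So the theorem also yields the outcome that Riedel and Steg assign to each such subgame.

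\subsection{The probability of a collision}

If the preemption region is entered continuously, then $\mu_{\tau^\cP}=0$ and collisions disappear in the limit. For It\^o processes we can say how fast.

\begin{theorem}\label{thm:cube}
Let Assumption \ref{asm:sym} hold. Let $d\xi_t=\lambda_t\,dt+\nu_t\,dB_t$ with $\xi_0\le0$, where $B$ is an $(\F_t)$-Brownian motion, $\lambda$ is bounded and progressive, and $\nu$ is adapted and right-continuous with values in a compact subset of $(0,\infty)$. Suppose that $\alpha=\xi^+$ up to and including the first time $\xi$ reaches some fixed level $b\in(0,1)$. Then in the symmetric equilibrium
\[
\lim_{\kappa\to\infty}\kappa^{1/3}P[\text{collision}]=\frac{\Gamma(1/3)}{48^{1/3}\,\Gamma(2/3)}\;E\bigl[\nu_{\tau^\cP}^{2/3}\indi{\tau^\cP<\infty}\bigr].
\]
\end{theorem}
\seeapp

The numerical factor is about $0.544$. The exponent has a simple reason. A time $h$ after $\tau^\cP$ the belief is of order $h^{1/2}$, so news arrives once $\kappa h^{3/2}$ is of order one. At that point the belief is of order $\kappa^{-1/3}$.

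\section{Equilibrium selection in asymmetric games}\label{sec:asym}

By a \emph{public signal} we mean an extension of the filtered probability space, satisfying the usual conditions, on which every $(\F_t)$-martingale remains a martingale. It tells the players nothing new about future payoffs. The trivial extension is included.

\begin{proposition}\label{prop:exist}
Suppose the payoff processes are continuous and $\F$ is countably generated up to null sets. Then for every $\kappa$, $\Gamma^\kappa$ has an equilibrium with some public signal.
\end{proposition}
\seeapp

The proof is a compactness argument in the manner of Harris et al.\ (1995) and Carmona et al.\ (2017). Our interest is in the limit of these equilibria. Let
\[
H:=(L^1+F^2)\vee(F^1+L^2),\qquad\cD:=\{L^1+L^2>W\},
\]
where $W$ is the Snell envelope of $H$. In $\cD$ no future arrangement is worth the sum of the two leader payoffs. Note that $\cD\subset\cP=\{L^1+L^2>H\}$. We think of player 2 as the weaker one.

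\begin{assumption}\label{asm:asym}
\leavevmode
\begin{enumerate}
\item The payoff processes and all $(\F_t)$-martingales are continuous.
\item $F^2$ is a submartingale, and $L^1>M^1$ on $[0,T)$.
\item $\rho:=\inf\{t:L^2_t\ge F^2_t\}$ satisfies $0<\rho=\tau^\cP\wedge T$.
\item For every $t$, a.s.\ on $\{t\in\cP\}$, there is positive probability given $\F_t$ that $[t,s]\subset\cP$ and $s\in\cD$ for some $s\ge t$.
\item $E[L^1_\tau]$ has a unique maximizer $\tau^*$ among the stopping times $\tau\le\rho$.
\end{enumerate}
\end{assumption}

Condition (iv) is what makes preemption inevitable.

\begin{theorem}\label{thm:select}
Let Assumption \ref{asm:asym} hold. Take any equilibria of $\Gamma^\kappa$, with any public signals, along a sequence $\kappa\to\infty$. Then the time $\tau_1\wedge\tau_2$ of the first move converges to $\tau^*$ in probability, in $[0,\infty]$, and
\[
P[\text{collision},\ \rho<T]\to0,\qquad P[\text{player 2 moves},\ L^1_\rho>F^1_\rho]\to0.
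\]
The payoffs converge to $E[L^1_{\tau^*}]$ and $E[F^2_{\tau^*}]$.
\end{theorem}
\seeapp

\begin{remark}
Subgame perfection without a lag is less selective. Let $T=4$, $F^i=0$, $M^i_t=-3(4-t)$ and $L^i_t=(t-i)(4-t)$, with no uncertainty. Assumption \ref{asm:asym} holds with $\cP=(2,4)$, $\cD\supset[5/2,4)$ and $\tau^*=\rho=2$.

Now fix any $t_1\in(1,2)$ in the game without lag. Before $t_1$ both players wait. In subgames starting in $[t_1,2)$, player 1 stops at once, and player 2 stops at the hazard rate $(L^1)'/L^1$ up to time 2. On $[2,4)$ they follow Proposition 3.1 of Riedel and Steg (2014), under which player 1 leads at time 2. Player 1 is indifferent among all dates in $[t_1,2]$, and player 2 obtains the best available payoff, $0$. So leading at $t_1$ is a subgame-perfect outcome. The threat, of the kind found in Hendricks and Wilson (1992), costs nothing because it is never carried out. With a lag it is strictly dominated.
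\end{remark}

\section{Illustrative examples}\label{sec:exm}

\subsection{Example: grab the dollar}

Let $T=\infty$, $F=0$, $L_t=e^{-rt}$ and $M_t=-ce^{-rt}$ with $r,c>0$. Then $\alpha=1/(1+c)$ is constant. Solving \eqref{aux} gives $Y_t=e^{\kappa t}\alpha/(2-2\alpha)$. Hence $\pi\equiv\mu$ and $G(t)=1-(1-\mu)e^{-\kappa\mu t}$. An initial atom followed by a constant hazard rate does the work of the extended strategy.

\subsection{Example: preemptive market entry}

Consider the model of Section 4.2 in Riedel and Steg (2014), with firm-specific costs $0<I_1\le I_2$. The duopoly profit flow follows $dX=X(g\,dt+v\,dB)$ with $v>0$, in the filtration of $B$. The monopoly flow is $mX$ with $m>1$, and the discount rate is $r>g^+$. Let $c=1/(r-g)$, let $\beta>1$ solve $\frac12v^2\beta(\beta-1)+g\beta=r$, and put $x^F_i=\beta I_i/((\beta-1)c)$. Then $M^i_t=e^{-rt}(cX_t-I_i)$ and
\begin{align*}
F^i_t&=e^{-rt}(X_t/x^F_i)^\beta(cx^F_i-I_i)&&\text{if }X_t<x^F_i,\\
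L^i_t&=M^i_t+e^{-rt}(m-1)c\bigl(X_t-x^F_j(X_t/x^F_j)^\beta\bigr)&&\text{if }X_t<x^F_j.
\end{align*}
Otherwise these payoffs equal $M^i_t$. The horizon $T$ is the hitting time of $x^F_2$, where both firms invest. Stopped at $T$, $e^{-rt}X_t^\beta$ is a bounded martingale, and so is $F^2$.

We have $L^1-M^1\ge L^2-M^2$ and $F^1-M^1\le F^2-M^2$. Thus $\cP=\{L^2>F^2\}$ and $H=L^1+F^2$. Let $h_i(x)=(mcx-I_i)/x^\beta$, which increases strictly up to $x^L_i:=x^F_i/m$ and decreases strictly afterwards. For $X_t\le x^F_1$ we have $L^2_t-F^2_t=e^{-rt}X_t^\beta(h_2(X_t)-C)$ with a constant $C$, and for $X_t\ge x^F_1$ we have $L^2_t\le F^2_t$. Suppose the preemption region is not empty, as is the case if $I_1=I_2$. Then it corresponds to an interval $(x^P,\bar x)$ that contains $x^L_2$. Let $0<X_0<x^L_1\wedge x^P$.

Up to a martingale, $L^1$ is the monopolist's investment payoff $e^{-rt}(mcX_t-I_1)$, whose stopping region is $[x^L_1,\infty)$. Hence $W=L^1+F^2<L^1+L^2$ when $X=x^L_2$, which gives Assumption \ref{asm:asym}(iv). The unique constrained maximizer $\tau^*$ is the hitting time of $x^L_1\wedge x^P$, and conditions (i)--(iii) are clear. So in the limit of any equilibria the first investment occurs at $x^L_1\wedge x^P$, and it is made by firm 1 if $I_1<I_2$.

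If $I_1=I_2$, Assumption \ref{asm:sym} holds as well. Near $x^P$, $(L-F)/(L-M)$ is a smooth function of $\log X$ with positive slope. Extend it to a $C^2$ function on $\mathbb R$ with positive slope that is affine near $\pm\infty$. This gives a process $\xi$ as in Theorem \ref{thm:cube}. For $m=2$, $g=0$, $v=0.2$ and $r=0.04$ per year one finds $x^P=x^F/3$ and $\nu_{\tau^\cP}=0.3$. With a mean lag of one day, the leading term of the collision probability, given that $x^P$ is reached, is about $3.4\%$.

\section{Conclusion}

In the symmetric games of Section \ref{sec:sym}, the extension $\alpha$ has a direct meaning. It is the collision risk that ordinary mixed strategies create when moves are noticed with a delay, and the outcome rule for extended strategies follows as a limit. In the asymmetric games of Section \ref{sec:asym}, the same delay removes the threats that subgame perfection leaves standing.

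Two restrictions remain. The uniqueness proof uses the martingale property of the follower's payoff, which typically fails if the firms already earn profits before they invest. And we have not determined whether asymmetric games with a lag need the public signal for existence.

\appendix
\section{Appendix}
\subsection{Proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:cond}]
As $N$ is a martingale, a plan $\tau$ yields $E[F_0]+E[\phi_\tau]$. Before $T$,
\[
\phi=u\bigl((1-a)(L-F)-a(F-M)\bigr).
\]
So $\phi\le0$ is equivalent to $a\ge\alpha$. Where $a>0$, $\phi=0$ is equivalent to $a=\alpha$ and implies $L>F$. We have $a\ge\pi>0$ $dG$-a.e., and $a=\alpha=1$ from $T$ on. By right-continuity, $a=\alpha$ holds $dG$-a.e.\ if and only if it holds on $I$. Thus \eqref{cond} says that $\phi\le0$, with equality $dG$-a.e. This makes $G$ a best reply and gives the last assertions.

Conversely, let $G$ be a best reply to itself. Almost every $\theta(y)$ is optimal, and
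\[
\phi_{\theta(y)}\le(1-y)\sup_t(L_t-F_t)^+
\]
because $w\le1-G$. Letting $y\uparrow1$ shows that $\sup_\tau E[\phi_\tau]=0$. Replacing any $\tau$ by $T$ on $\{\phi_\tau\le0\}$ shows that $\phi\le0$. Optimality then gives $\phi=0$ $dG$-a.e.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unique}]
\emph{Uniqueness.} Let $Y$ and $Y'$ both satisfy \eqref{cond}. On $\{\sigma_k<\sigma'_k\}$ we have $\pi>\pi'$ on $(\sigma_k,\sigma'_k)$, and $a\ge\alpha=a'$ at $\sigma'_k$ if that time is finite. On this event, \eqref{recursion} and \eqref{compare} give
\[
\alpha_{\sigma_k}=a_{\sigma_k}>a'_{\sigma_k}\ge\alpha_{\sigma_k}.
\]
So the event is null. By symmetry $\sigma_k=\sigma'_k$ for all rational $k$, and $Y=Y'$.

\emph{Construction.} Let $\pi^k_t:=k/(k+e^{\kappa t})$ and $\Phi^{[k]}:=\Phi^{\pi^k}$. Integration gives
\begin{equation}\label{explicit}
\Phi^{[k]}_{0,t}(z)=\frac{k+e^{-\kappa t}z-ke^{-2\kappa t}(1-z)}{1+k},\qquad\Phi^{[k]}_{t,\infty}=\pi^k_t.
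\end{equation}
So \eqref{aux} amounts to maximizing $E[\Phi^{[k]}_{0,\tau}(\alpha_\tau)]$. This reward is bounded and right-continuous. It is upper semicontinuous from the left along stopping times, since $\alpha$ has no predictable jumps before $T$ and $\alpha_T=1$. For such a reward the Snell envelope is right-continuous, and the first time from any $\sigma$ on at which it equals the reward is the smallest optimal stopping time from $\sigma$ (El~Karoui, 1981). Hence, with
\[
A^k_\sigma:=\esssup_{\sigma\le\tau\le T}E\bigl[\Phi^{[k]}_{\sigma,\tau}(\alpha_\tau)\bigm|\F_\sigma\bigr],
\]
we have $\vartheta_k=\inf\{t:A^k_t=\alpha_t\}$.\footnote{Here and below, statements about a process at a stopping time refer to the event that this time is finite.} It is optimal from every $\sigma\le\vartheta_k$, and $A^k=\alpha$ at $\vartheta_k$.

By \eqref{compare}, $A^k$ and therefore $\vartheta_k$ increase in $k$. Put $\vartheta_0:=0$ and $\vartheta_\infty:=\lim_k\vartheta_k\le T$. The process $Y$ in the theorem is adapted, non-decreasing, right-continuous and infinite from $\vartheta_\infty$ on. Choosing $\tau=T$ and using \eqref{explicit}, we get $\alpha_{\vartheta_k}\ge\pi^k_{\vartheta_k}$. Thus
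\begin{equation}\label{toone}
\alpha_{\vartheta_k}\to1\quad\text{on }\{\vartheta_\infty<\infty\}\text{ as }k\to\infty.
\end{equation}

\emph{Verification.} Fix $n$. On $[\vartheta_{l/n},\vartheta_{(l+1)/n})$, $l\ge0$, let $\pi^-:=\pi^{l/n}$ and $\pi^+:=\pi^{(l+1)/n}$. From $\vartheta_\infty$ on let $\pi^\pm:=1$. Then $\pi^-\le\pi\le\pi^+\le\pi^-+1/n$.

Let $\sigma\le T$ and $s_l:=\sigma\vee\vartheta_{l/n}$. Either $s_l=s_{l+1}$, or $s_{l+1}$ is optimal from $s_l$ at level $(l+1)/n$. In both cases
\[
\alpha_{s_l}\le E\bigl[\Phi^{\pi^+}_{s_l,s_{l+1}}(\alpha_{s_{l+1}})\bigm|\F_{s_l}\bigr].
\]
Iterating, and using $\alpha\le1=f(1)$, we find
\[
\alpha_\sigma\le E\bigl[\Phi^{\pi^+}_{\sigma,\sigma\vee\vartheta_\infty}(1)\bigm|\F_\sigma\bigr]=E\bigl[\Phi^{\pi^+}_{\sigma,\infty}\bigm|\F_\sigma\bigr]\le a_\sigma+2/n.
\]
So $a\ge\alpha$.

For $l\ge1$, stopping at once is optimal at $\vartheta_{l/n}$ at level $l/n$. Therefore
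\[
\alpha_{\vartheta_{l/n}}\ge E\bigl[\Phi^{\pi^-}_{\vartheta_{l/n},\vartheta_{(l+1)/n}}(\alpha_{\vartheta_{(l+1)/n}})\bigm|\F_{\vartheta_{l/n}}\bigr].
\]
Iteration and \eqref{toone} give $\alpha_{\vartheta_k}\ge a_{\vartheta_k}-2/n$ whenever $nk$ is a positive integer. Hence $a=\alpha$ at $\vartheta_k$ for all rational $k>0$. Every $\sigma_k$ is the decreasing limit of $\vartheta_{k'}$ for rational $k'\downarrow k$. By right-continuity $a=\alpha$ on $I$, and Lemma \ref{lem:cond} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:limit}]
(i) Fix $t>0$ with $P[T=t]=0$, so that $\alpha$ is a.s.\ continuous at $t$. The times $\inf\{s:\alpha_s\ge1-1/n\}$ increase to $T$, as there are no predictable jumps. So $\sup_{s\le t}\alpha_s<1$ on $\{t<T\}$.

Let $O$ be the oscillation of $\alpha$ on $[t-\kappa^{-1/2},t+\kappa^{-1/2}]$. By Doob's inequality, $O^*:=\sup_sE[O\mid\F_s]\to0$ in probability. For fixed $\eta\in(0,1]$ and large $\kappa$, Lemma \ref{lem:upper} gives
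\[
f(e^{-\eta}\pi_{\sigma_k})\le\alpha_t+(1+\eta^{-1})O^*\quad\text{if }\sigma_k\in[t-\kappa^{-1/2},t].
\]
Earlier times $\sigma_k$ contribute at most $e^{-\sqrt\kappa}\sup_{s\le t}\alpha_s/(1-\alpha_s)$ to the supremum in \eqref{odds}. On $\{t\ge T\}$ we have $\pi_t=\mu_t=1$. Letting $\kappa\to\infty$ and then $\eta\to0$, we obtain
\begin{equation}\label{upperlimit}
E(\pi_t-\mu_t)^+\to0\quad\text{for a.e.\ }t.
\end{equation}

Now apply \eqref{compare} on $[t,\infty)$ with the constant path $\pi'\equiv\mu_t$:
\[
0\le a_t-\alpha_t=(2-\alpha_t)\,E\Bigl[\int_t^\infty\kappa D^\pi_{t,s}(\pi_s-\mu_t)\,ds\Bigm|\F_t\Bigr].
\]
By the bounds on $D^\pi$ and the right-continuity of $\mu$,
\[
\int_t^\infty\kappa e^{-2\kappa(s-t)}E(\mu_s-\pi_s)^+ds\le\int_t^\infty\kappa e^{-\kappa(s-t)}E(\pi_s-\mu_s)^+ds+o(1)
\]
for each $t$, with a bounded error term. Integrate over $t\in[0,n]$. The right side tends to zero by \eqref{upperlimit}. The left side is at least $\frac12\int_0^n(1-e^{-2\kappa s})E(\mu_s-\pi_s)^+ds$. This proves (i).

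(ii) No plan is earlier than $\tau^\cP\wedge T$ or later than $T$. On $\{\tau^\cP<t\}$ we have $\int_0^t\mu_s\,ds>0$ by right-continuity. So $G(t)\to1$ in probability on this event, by (i) and \eqref{GfromY}.

(iii) Since $\phi=0$ $dG$-a.e., the variable
\[
\indi{i\text{ moves alone}}\,(L-F)_{\tau_i}-\indi{\text{collision}}\,(F-M)_{\tau_i}
\]
has mean zero given $\F_{\tau^\cP}$, on $\{\tau^\cP<T\}$. Let $\gamma$ be the conditional probability of a collision. By (ii), symmetry and right-continuity,
\[
\tfrac12(1-\gamma)(L-F)_{\tau^\cP}-\gamma(F-M)_{\tau^\cP}\to0
\]
in probability on this event. As $L\ge F>M$ at $\tau^\cP$, it follows that $\gamma\to\mu_{\tau^\cP}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cube}]
Let $S$ and $S'$ be the times at which $\xi$ first reaches $b$ and $b/2$. We take $\kappa$ large, and $C$ denotes constants that do not depend on it.

\emph{Step 1: a formula.} Let $d:=d_1\wedge d_2$. Given $\omega$, it has survival function $u^2$ and hazard rate $2\kappa\pi$. A collision occurs if and only if both plans precede $d$. Given $\omega$, $d_1$ has density $\kappa\pi u$, and $\tau_2\le t<d_2$ has probability $\pi_tu(t)$. Therefore
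\[
P[\text{collision}]=E\int_0^\infty2\kappa\pi_t^2u(t)^2\,dt=E[\pi_d\indi{d<\infty}].
\]

\emph{Step 2: a lower bound.} We claim that
\begin{equation}\label{lower}
2\pi_t\ge\xi_t^+-C\kappa^{-1/2}\quad\text{for }t<S'.
\end{equation}
This is trivial where $\xi_t<\kappa^{-1/2}$. Fix $t$ and a rational $k$, and work on the event $\{t<S',\ \xi_t\ge\kappa^{-1/2},\ Y_t<k\}$. Put
\[
\tau:=\sigma_k\wedge S>t,\qquad q:=\pi^k_t,\qquad\theta:=\kappa(1+q),\qquad D:=e^{-\theta(\tau-t)},
\]
and $\psi(z):=z+\sqrt\kappa z^2$.

We have $a_\tau\le\xi_t+\psi(\xi_\tau-\xi_t)$. Indeed, if $\tau=\sigma_k$, then $a_\tau=\xi_\tau^+$, while $\psi(z)\ge z$ and $\psi\ge-\kappa^{-1/2}/4$. If $\tau=S$, the right side exceeds one. Since $\pi\le q$ on $[t,\tau)$, \eqref{recursion}--\eqref{cond} yield
\[
E[1-D\mid\F_t]\,\bigl(\xi_t-f(q)\bigr)\le E[D\,\psi(\xi_\tau-\xi_t)\mid\F_t].
\]
For all $z$ we have $\lambda\psi'(z)+\frac12\nu^2\psi''(z)-\theta\psi(z)\le C\sqrt\kappa$, by maximizing a quadratic and using $\kappa\le\theta\le2\kappa$. By It\^o's formula the right side above is at most $C\sqrt\kappa\,E[1-D\mid\F_t]/\theta$. Hence $2q\ge f(q)\ge\xi_t-C\kappa^{-1/2}$. Letting $k\downarrow Y_t$ and using right-continuity gives \eqref{lower}.

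\emph{Step 3: rescaling.} On $\{\sigma_k<S'\}$, for $h\le1$, the conditional probability of $S\le\sigma_k+h$ is at most $Ch$. So $E[(\alpha_{\sigma_k}-\alpha_{\sigma_k+h})^+\mid\F_{\sigma_k}]\le C\sqrt h$. For $\eta\in(0,1]$, Lemma \ref{lem:upper} then gives
\begin{equation}\label{upper}
\pi_{\sigma_k}\le\xi^+_{\sigma_k},\qquad2\pi_{\sigma_k}\le e^\eta(1+\xi^+_{\sigma_k})\bigl(\xi^+_{\sigma_k}+C(\eta\kappa)^{-1/2}\bigr).
\end{equation}

On $\{\tau^\cP=\infty\}$ we have $T=\infty$ and nobody moves. On $\{\tau^\cP<\infty\}$ we have $\xi_{\tau^\cP}=0$, and we put
\[
\eps:=\kappa^{-1/3},\qquad\hat\xi_t:=\xi_{\tau^\cP+\eps^2t}/\eps,\qquad\hat\pi_t:=\pi_{\tau^\cP+\eps^2t}/\eps.
\]
Then $\hat\xi$ converges in law, locally uniformly, to $Z:=\nu_{\tau^\cP}\hat B$, where $\hat B$ is a Brownian motion independent of $\nu_{\tau^\cP}$.

The error terms in \eqref{lower} and \eqref{upper} are $o(\eps)$, and $\kappa\eps^2=1/\eps$. With \eqref{odds} we get
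\[
\hat\xi^+_t-o(1)\le2\hat\pi_t\le e^\eta\sup_{s\le t}e^{-(t-s)/\eps}\hat\xi_s^++o(1),
\]
where the errors vanish locally uniformly in probability. By tightness of $\hat\xi$, and since $\eta$ is arbitrary, $2\hat\pi$ converges in law to $Z^+$, locally uniformly.

The rescaled time $(d-\tau^\cP)/\eps^2$ has hazard rate $2\hat\pi$. So it can be represented as the time at which $\int2\hat\pi$ first exceeds an independent unit exponential variable. Let $d^*$ be the corresponding time for $\int Z^+$. Almost surely $d^*<\infty$ and $Z_{d^*}>0$. By the continuous mapping theorem, $2\pi_d\indi{d<\infty}/\eps$ converges in law to $Z_{d^*}$.

\emph{Step 4: uniform integrability.} Let $3\le n\le b/(2\eps)-1$. After $\xi$ first reaches $n\eps$, it stays within $\eps$ of that level for a time $\eps^2/C$ with conditional probability at least $1/2$. During that time the hazard rate of $d$ is at least $\eps^{-2}$, by \eqref{lower}. So the conditional probability of reaching the next level before $d$ is bounded away from one, uniformly in $n$ and $\kappa$.

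Hence $\eps^{-1}\min(b/2,\sup_{s\le d}\alpha_s)$ has uniformly geometric tails. By Lemma \ref{lem:upper}, $\pi_d/\eps$ is at most $2/b$ times this variable. The expectations in Step 3 therefore converge.

\emph{Step 5: the constant.} This is a classical Feynman--Kac computation. Condition on $\nu_{\tau^\cP}=\nu$ and let $\ell:=(\nu^2/2)^{1/3}$. With the Airy function $\mathrm{Ai}$, put
\[
h(z):=z^++\ell\,\frac{\mathrm{Ai}(z^+/\ell)}{|\mathrm{Ai}'(0)|}.
\]
Then $h\in C^2(\mathbb R)$ and $\frac12\nu^2h''=z^+(h-z)$. With $K_t:=\exp(-\int_0^tZ_s^+ds)$, the process $K_th(Z_t)+\int_0^tK_s(Z_s^+)^2ds$ is a bounded martingale up to the hitting time of any level $n$. The expectation of $K$ at that time decays geometrically in $n$, as in Step 4. Letting $n\to\infty$ gives
\[
E[Z_{d^*}]=h(0)=\Bigl(\frac{\nu^2}2\Bigr)^{1/3}\frac{\Gamma(1/3)}{3^{1/3}\Gamma(2/3)}.
\]
Dividing by two gives the claim.
\end{proof}

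The next two proofs use stable convergence (Jacod and M\'emin, 1981). Any sequence of random elements $X_n$ of a compact metric space, defined on extensions of $\Omega$, has a subsequence with a limit $X$ on an extension, in the following sense. We have $E\psi(\omega,X_n)\to E\psi(\omega,X)$ for every $\psi$ that is measurable in $\omega$, continuous in its second argument and bounded by an integrable function of $\omega$. Stable limits of randomized stopping times in $[0,\infty]$ are randomized stopping times (Baxter and Chacon, 1977).

\begin{proof}[\bf Proof of Proposition \ref{prop:exist}]
Let $J_i(\omega,s,t)$ be the payoff of $i$ from the plans $s\wedge T$ and $t\wedge T$, averaged over the lags. It is integrably bounded. It is continuous on $[0,\infty]^2$, because the lags have no atoms and the three payoffs agree at $\infty$.

Let $Q_n:=(2^{-n}\mathbb N_0\cap[0,n])\cup\{\infty\}$. For finite $t\in Q_n$ choose finite $\sigma$-fields $\F^n_t\subset\F_t$ that increase in $t$ and $n$ and generate $\F_t$, up to null sets, as $n\to\infty$. The game with payoffs $E[J_i]$, played with $Q_n$-valued $(\F^n_t)$-stopping times, is finite. Let $\chi^n=(\chi^n_1,\chi^n_2)$ be the laws, given $\omega$, of the two times in a Nash equilibrium. Along a subsequence $\chi^n$ converges stably, in the weak topology, to a pair $\chi$ of random measures on $[0,\infty]$.

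Let $\mathscr H^0_t$ be generated by $\F_t$ and the integrals $\int\varphi\,d\chi_i$ with $\varphi$ continuous and zero on $[t,\infty]$. Let $(\mathscr H_t)$ be its usual augmentation, to which $\chi_i[0,t]$ is adapted. For dyadic $t$, call a bounded function $\psi(\omega,\chi)$ \emph{$t$-simple} if it is $\F^n_t$-measurable in $\omega$ for some $n$ and a continuous function of finitely many of these integrals. Such functions are dense in $L^1(\mathscr H^0_t)$, and $\psi(\omega,\chi^n)$ is $\F^n_t$-measurable for large $n$.

For an integrable $\F$-measurable $V$, the identity $E[(V-E[V|\F_t])\,\psi(\omega,\chi^n)]=0$ passes to the limit. By right-continuity, $(\F_t)$-martingales are $(\mathscr H_t)$-martingales.

Consider a deviation that stops at the finite dates $t\in Q_l$ with $t$-simple conditional probabilities. It is available in the $n$-th game for large $n$. Its payoff and the equilibrium payoff both converge, so it is not profitable in the limit. By density, no $Q_l$-valued $(\mathscr H^0_t)$-stopping time is profitable. Every $(\mathscr H_t)$-stopping time is a.s.\ a decreasing limit of such times, and $J_i$ is continuous. So the images of $\chi_1,\chi_2$ under $s\mapsto s\wedge T$ form an equilibrium.
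\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:select}]
It suffices to argue along a subsequence on which $(\tau_1,\tau_2)$ converges stably. Put $\tau:=\tau_1\wedge\tau_2$. By the definition of a public signal, its distribution function given $\F_\infty$ is $(\F_t)$-adapted. The same is therefore true of the conditional distribution function $A$ of its limit. Let $\zeta:=\inf\{t:A_t=1\}\le T$.

We use two consequences of Assumption \ref{asm:asym}(i). All $(\F_t)$-stopping times are predictable. And since payoffs are collected in $[\tau,\tau+e_1\vee e_2]$, we may evaluate them at $\tau$ with an error that vanishes in $L^1$.

\emph{Step 1: neither player gains by moving earlier.} Let $t$ not be an atom of the limit law of either plan, and let $B\in\F_t$. Let $i$ deviate to $\tau_i\wedge t$ on $B$. The probability of $|\tau_j-t|\le e_1\vee e_2$ tends to zero. Outside that event, the deviation changes nothing on $\{\tau\le t\}$ and yields $L^i_t$ on $B\cap\{\tau>t\}$. The sum of the two realized payoffs is at most $H_\tau$, up to a vanishing error. Adding the two equilibrium inequalities and passing to the limit gives
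\begin{equation}\label{nopreempt}
(1-A_t)(L^1_t+L^2_t)\le E\Bigl[\int_{(t,\infty]}H_s\,dA_s\Bigm|\F_t\Bigr].
\end{equation}
Both sides have right-continuous versions. So \eqref{nopreempt} holds for all $t$ simultaneously, and at finite stopping times.

\emph{Step 2: $\zeta\le\rho$.} The right side of \eqref{nopreempt} is at most $(1-A_t)W_t$. Hence $[0,\zeta)$ does not meet $\cD$.

Let $\zeta_n$ announce $\zeta$. On $\{\zeta>0\}$, \eqref{nopreempt} gives
\[
(L^1+L^2-H)_{\zeta_n}\le E\Bigl[\sup_{s\in[\zeta_n,\zeta]}H_s-H_{\zeta_n}\Bigm|\F_{\zeta_n}\Bigr].
\]
The right side tends to zero in $L^1$, so $\zeta\notin\cP$ on $\{\zeta>0\}$.

Suppose $P[\zeta>\rho]>0$. By (iii) and continuity there is a rational $t$ with $P[t\in\cP,\ t<\zeta]>0$. By (iv), on a subevent of positive probability we have $[t,s]\subset\cP$ for some $s\in\cD$. There $t<\zeta\le s$, so $\zeta\in\cP$. This is a contradiction.

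\emph{Step 3: player 2 makes no threat before $\rho$.} On $[0,\rho)$ we have $M^2\le L^2<F^2$, and hence $\phi^2<0$, because $u_1>0$. Moreover $N^2$ is a submartingale and $\phi^2_T=0$. A plan that precedes $\rho$ with positive probability is thus strictly improved by waiting until $T$ on that event. So $\tau_2\ge\rho$ in every equilibrium, for every $\kappa$.

Let $\rho_n$ announce $\rho$. With the plan $\tau^*\wedge\rho_n$, player 1 moves alone with probability tending to one as $\kappa\to\infty$. Letting $n\to\infty$, we see that the equilibrium payoffs $V_1$ of player 1 satisfy $\liminf V_1\ge E[L^1_{\tau^*}]$.

\emph{Step 4: the outcome.} If player 2 moves, then $\rho\le\tau_2\le\tau+e_1$. Together with Step 2, this lets us evaluate payoffs at $\rho$ on that event. Hence
\begin{align*}
V_1={}&E\int_{[0,\infty]}L^1\,dA-E\bigl[(L^1-F^1)_\rho\indi{2\text{ moves alone}}\bigr]\\
&-E\bigl[(L^1-M^1)_\rho\indi{\text{collision}}\bigr]+o(1).
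\end{align*}
The first term is at most $E[L^1_{\tau^*}]$, since $A$ is a mixture of stopping times bounded by $\rho$. By (iii), $L^1_\rho\ge F^1_\rho\ge M^1_\rho$. Step 3 therefore forces equality in the first term and makes the other two vanish in the limit.

By (v), $A$ is the unit mass at $\tau^*$, so $\tau\to\tau^*$ in probability. The two limits in the theorem follow, using (ii). Finally $L^2_\rho=F^2_\rho$, and this also equals $M^2_\rho$ on $\{\rho=T\}$. So the payoff of player 2 converges to $E[F^2_{\tau^*}]$.
\end{proof}

\subsection{Technical results}

\begin{lemma}\label{lem:upper}
Let $G$ satisfy \eqref{cond}. For $k\ge0$ and $\eta>0$, on $\{\sigma_k<\infty\}$ we have $\pi_{\sigma_k}\le\alpha_{\sigma_k}$ and
\[
f(e^{-\eta}\pi_{\sigma_k})\le\alpha_{\sigma_k}+\eta^{-1}E\bigl[(\alpha_{\sigma_k}-\alpha_{\sigma_k+\eta/\kappa})^+\bigm|\F_{\sigma_k}\bigr].
\]
Moreover the odds $p:=\pi/(1-\pi)$ satisfy
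\begin{equation}\label{odds}
p_t=\sup\bigl\{e^{-\kappa(t-\sigma_k)}p_{\sigma_k}:k\ge0\text{ rational},\ \sigma_k\le t\bigr\}.
\end{equation}
In particular $\pi_t\le\sup_{s\le t}\alpha_s$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k$. Then $\pi_\sigma\le a_\sigma=\alpha_\sigma$. As $Y$ is non-decreasing, $\pi\ge q:=e^{-\eta}\pi_\sigma$ on $[\sigma,\sigma+\eta/\kappa]$. With $D:=e^{-(1+q)\eta}$, \eqref{recursion}--\eqref{cond} give
\[
\alpha_\sigma\ge D\,E[\alpha_{\sigma+\eta/\kappa}\mid\F_\sigma]+(1-D)f(q).
\]
The second inequality follows from $D/(1-D)\le1/\eta$. For \eqref{odds}, note that $p_t=e^{-\kappa t}Y_t$, and that $k<Y_t$ implies $\sigma_k\le t$ and $Y_{\sigma_k}\ge k$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bagwell, K. (1995). Commitment and observability in games. \emph{Games Econ.\ Behav.} 8, 271--280.
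\item Bank, P. and N. El Karoui (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann.\ Probab.} 32, 1030--1067.
\item Bank, P. and F. Riedel (2001). Optimal consumption choice with intertemporal substitution. \emph{Ann.\ Appl.\ Probab.} 11, 750--788.
\item Baxter, J. R. and R. V. Chacon (1977). Compactness of stopping times. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 40, 169--181.
\item Carmona, R., F. Delarue, and D. Lacker (2017). Mean field games of timing and models for bank runs. \emph{Appl.\ Math.\ Optim.} 76, 217--260.
\item El Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Math.} 876, pp.\ 73--238. Springer.
\item Fudenberg, D. and A. Koh (2026). Racing to ruin. arXiv:2607.27638.
\item Fudenberg, D. and J. Tirole (1985). Preemption and rent equalization in the adoption of new technology. \emph{Rev.\ Econ.\ Stud.} 52, 383--401.
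\item Harris, C., P. Reny, and A. Robson (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. \emph{Econometrica} 63, 507--544.
\item Hendricks, K. and C. Wilson (1992). Equilibrium in preemption games with complete information. In M. Majumdar (Ed.), \emph{Equilibrium and Dynamics}, pp.\ 123--147. Macmillan.
\item Jacod, J. and J. M\'emin (1981). Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. In \emph{S\'eminaire de Probabilit\'es XV}, pp.\ 529--546. Springer.
\item Ma, J. and Y. Wang (2009). On variant reflected backward SDEs, with applications. \emph{J.\ Appl.\ Math.\ Stoch.\ Anal.}
\item Pawlina, G. and P. M. Kort (2006). Real options in an asymmetric duopoly: Who benefits from your competitive disadvantage? \emph{J.\ Econ.\ Manage.\ Strategy} 15, 1--35.
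\item Rapsch, E. E. (2025). On the foundations of dynamic games and probability: Decision making in stochastic extensive form. arXiv:2508.04752.
\item Reinganum, J. F. (1981). On the diffusion of new technology: A game theoretic approach. \emph{Rev.\ Econ.\ Stud.} 48, 395--405.
\item Riedel, F. and J.-H. Steg (2014). Subgame-perfect equilibria in stochastic timing games. arXiv:1409.4597, version of September 2014.
\item Steg, J.-H. (2015). Symmetric equilibria in stochastic timing games. arXiv:1507.04797.
\item Steg, J.-H. (2018a). Preemptive investment under uncertainty. \emph{Games Econ.\ Behav.} 110, 90--119.
\item Steg, J.-H. (2018b). On preemption in discrete and continuous time. \emph{Dyn.\ Games Appl.} 8, 918--938.
\item Thijssen, J. J. J., K. J. M. Huisman, and P. M. Kort (2012). Symmetric equilibrium strategies in game theoretic real option models. \emph{J.\ Math.\ Econ.} 48, 219--225.
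\item van Damme, E. and S. Hurkens (1997). Games with imperfectly observable commitment. \emph{Games Econ.\ Behav.} 21, 282--308.
\end{list}

\end{document}
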